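\documentclass[10pt,journal,final,letterpaper,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\bS{{\mathbf S}}
\def\bT{{\mathbf T}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\def\bG{{\mathbf G}}
\def\bV{{\mathbf V}}
\def\bg{{\mathbf g}}
\def\cJ{{\mathcal J}}
\def\cI{{\mathcal I}}
\def\cH{{\mathcal H}}
\def\cE{{\mathcal E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Writing on Mis-aligned Dirty Paper: A Fixed Rate of Random Insertions or Deletions Removes the Entire Coding Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a memoryless channel with an iid state. The encoder knows in advance a copy of the state that has been mis-aligned by independent random insertions and deletions. For every finite-alphabet channel and every fixed positive probability of insertion or deletion, we prove that the capacity equals the capacity without side-information. The same holds for the Gaussian dirty-paper channel, where treating the interference as noise becomes optimal. A sublinear number of bits of timing information does not change these results. For the binary additive channel with a uniform state we also find the threshold for the collapse: if the insertion and deletion probability at blocklength $n$ is $n^{-\gamma+o(1)}$, a positive rate is achievable if and only if $\gamma>0$.
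\end{abstract}

\section{Introduction}

In \cite{MRT11,MRT12}, Ma, Ramchandran and Tse examined how well a sequence can be compressed using a mis-aligned copy of it. When a small fraction $d$ of the symbols is inserted or deleted, the copy keeps almost all of its value, and the minimum rate is $O(d\log(1/d))$. They also observed that it is enough for the decoder to hold the copy. Source coding with side-information at the decoder has a well-known dual, channel coding with side-information at the encoder \cite{CoverChiang,Pradhan}. For aligned sequences the dual problem was solved by Gel'fand and Pinsker \cite{GP}, and Costa \cite{Costa} showed that Gaussian interference known to the encoder causes no loss at all. This raises a question: how much of this gain is left when the encoder's copy of the state is mis-aligned, as it is when two clocks slip relative to each other?

In this paper we answer the question for the source model of \cite{MRT12}. \emph{For every fixed $d>0$, none of the gain is left.}

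As an example, let the channel output be $Y_i=X_i\oplus S_i$, where the state bits $S_i$ are uniform, and let the side-information and the state be
\begin{eqnarray*}
\bT &=& (T_1,T_2,T_3,T_4,T_5,T_6,T_7,T_8,\ldots)\\
\bS &=& (T_1,T_2,T_4,T_5,T_6,T_8,\ldots).
\end{eqnarray*}
Without edits, one bit per channel use can be sent if either terminal holds $\bT$. With a fraction $d$ of edits, a decoder that holds $\bT$ still obtains the rate $1-O(d\log(1/d))$. If only the encoder holds $\bT$, we show that the capacity is zero.

Our results, all for memoryless edits and iid states, are the following.
\begin{enumerate}
\item For every finite-alphabet memoryless channel and every fixed $d>0$, the capacity equals the capacity without side-information. This remains true if the encoder receives $o(n)$ bits about the edits and the decoder is told all their locations (Theorem~\ref{thm:main} and Corollary~\ref{cor:cap}).
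\item For Costa's channel with input, interference and noise powers $\mathsf P,\mathsf Q,\mathsf N$, the capacity falls from $\frac12\log(1+\mathsf P/\mathsf N)$ with a perfect copy to $\frac12\log(1+\mathsf P/(\mathsf Q+\mathsf N))$ for every fixed $d>0$ (Theorem~\ref{thm:gauss}).
\item For the binary example with $d=n^{-\gamma+o(1)}$, a positive rate is achievable exactly when $\gamma>0$ (Theorem~\ref{thm:ach} and Corollary~\ref{cor:threshold}). Thus $n^{0.99}$ random edits can be tolerated, while $n/\log^{100}n$ cannot.
\end{enumerate}

The closest earlier work is by Yemini, Somekh-Baruch and Leshem \cite{Yemini}, where the encoder's copy has one unknown delay from a set of size $D$. They give several achievable rates, including $1/D$ for the binary example. They show that the capacity of this example is $1/2$ when $D=2$, and that learning the delay through feedback restores the Gel'fand--Pinsker capacity. Multicast and compound channels with known states are treated in \cite{Khisti,Piantanida}. Davoodi and Jafar \cite{Davoodi} proved a collapse of degrees of freedom when continuous channel gains are known only to finite precision. In comparison, our uncertainty is discrete, its entropy rate can be arbitrarily small, and we determine the capacity exactly. On the source coding side, the results of \cite{MRT12} were extended to other edit models in \cite{Wang}. We know of no earlier capacity result for encoder side-information with insertions and deletions.

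One might expect the converse to follow from the fact that an encoder which does not know the offset must produce an $X_i$ that is nearly independent of $S_i$. That fact is insufficient. It also holds for the codes in result 3), which achieve a positive rate. Our converse rests on two ideas: (1) on a sparse periodic set of channel uses the encoder gains almost nothing, because its inputs there carry too few bits to describe all the states they might meet, and (2) for a suitably weighted entropy functional, this small loss is incurred again at each of an unbounded number of time scales.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:binary} treats the binary case and describes an algorithm for polynomially small $d$. Section~\ref{sec:general} contains the main theorem and its consequences. The proofs of the theorems are in the appendices.

{\it Notation:} Sequences are written in boldface, and $[n]:=\{1,\ldots,n\}$. Logarithms are to base two. We write $h_2$ for the binary entropy, $D(\cdot\|\cdot)$ for relative entropy, and $\mathrm{TV}$ for total variation distance.

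\section{Problem Setup}\label{sec:setup}

The channel $W(y|x,s)$ is memoryless and its state has distribution $P$. Except in Theorem~\ref{thm:gauss}, all alphabets are finite and $P$ has full support. Without side-information, the terminals see the averaged channel $\overline W(y|x):=\sum_sP(s)W(y|x,s)$. Let $C_0$ be its capacity.

Following \cite{MRT12}, we derive the state and the side-information from a hidden sequence $\mathbf Z\sim$ iid $P$, which we take to be infinite. Delete each symbol of $\mathbf Z$ independently with probability $d_S<1$. The first $n$ surviving symbols form the state $\bS$. A second, independent deletion process with probability $d_T<1$ turns $\mathbf Z$ into $\bT$. Let $d:=\max\{d_S,d_T\}$. The side-information $\widetilde\bT$ is $\bT$ passed through a memoryless substitution channel.

The encoder maps a uniform message $M$ and $\widetilde\bT$ to an input $\bX$ of length $n$, possibly at random. The decoder estimates $M$ from the output $\bY$. A rate $R$ is achievable if $\lceil2^{nR}\rceil$ messages can be sent with average error probability $P_e\to0$. We use the same definition when $d_S$ and $d_T$ depend on $n$.

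It is convenient to describe $\bS$ in terms of $\bT$. Let $B_i=1$ if the symbol $S_i$ also survives in $\bT$, in which case we call $i$ \emph{matched}, and let $B_i=0$ otherwise. Let $A_i$ be the number of symbols of $\bT$ that lie in $\mathbf Z$ strictly between $S_{i-1}$ and $S_i$ (before $S_1$ if $i=1$). Define
\[
G_i:=(A_i,B_i),\qquad \xi_i:=A_i+B_i,\qquad \pi(i):=\xi_1+\cdots+\xi_i .
\]
We call $\bG=(G_1,\ldots,G_n)$ the \emph{edit pattern}. The $G_i$ are iid with some law $\Gamma$, and are independent of $\bT\sim$ iid $P$. If $i$ is matched, then $S_i=T_{\pi(i)}$. Otherwise $S_i$ is a fresh independent symbol with law $P$. The map $\pi$ is strictly increasing on the matched positions.

The variables $A_i$ and $B_i$ are independent, with $B_i\sim$ Bernoulli$(1-d_T)$ and $\pP(A_i=a)=(1-\theta)\theta^a$, where $\theta=d_S(1-d_T)/(1-d_Sd_T)$. In particular, $\eE\xi_i=(1-d_T)/(1-d_S)$.

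The converse needs only the following property of $\Gamma$. For $\delta\in(0,1/2]$, call $\Gamma$ \emph{$\delta$-regular} if $\eE\xi_1\le1/\delta$ and two consecutive values of $\xi_1$ each have probability at least $\delta$. Whenever $d>0$, the law above is $\delta$-regular for some $\delta$: use the values $0,1$ if $d=d_T$, and $1,2$ if $d=d_S$. If $0<d\le1/2$, one can take $\delta=d/8$.

In the converse we also allow both terminals to receive a \emph{timing message} $\Theta$, which is any discrete function of $(G_1,G_2,\ldots)$.

\section{Algorithm for the Binary Case}\label{sec:binary}

We begin with a special case, which shows what a converse has to overcome. In this section $Y_i=X_i\oplus S_i$, $P$ is uniform on $\{0,1\}$, and the substitution channel is a binary symmetric channel with fixed crossover probability $q\in[0,1/2)$. Here $C_0=0$.

\subsection{Algorithm using nested reversals}\label{subsec:algo}

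The parameters are powers of two $L_1>\cdots>L_k\ge2$ with $L_1\le n$. Encoding proceeds in two stages.
\begin{enumerate}
\item Building a permutation: Call $[n]$ the interval of level $0$. For $j=1,\ldots,k$, do:
\begin{itemize}
\item Cut every interval of level $j-1$ into pieces of length $L_j$. For $j=1$, discard an incomplete last piece.
\item Let $\rho_j$ reverse each piece and fix all other integers.
\item Call the left halves of the pieces the intervals of level $j$.
\end{itemize}
Let $\alpha:=\rho_k\circ\cdots\circ\rho_1$.
\item Adding the permuted side-information: Send $X_i=C_i(M)\oplus\widetilde T_{\alpha(i)}$, where $\mathbf C(M)$ is a codeword from a uniformly random codebook.
\end{enumerate}
The output is $\mathbf C(M)\oplus\mathbf N$, where $N_i=\widetilde T_{\alpha(i)}\oplus S_i$. The decoder looks for the unique message $m$ such that $\bY\oplus\mathbf C(m)$ belongs to a list of likely values of $\mathbf N$. The list is specified in Appendix~\ref{app:ach}. We do not claim that this search is efficient.

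\subsection{Example}

Let $n=16$ and $q=0$. First take $k=1$ and $L_1=16$, so that $\alpha(i)=17-i$. If only $T_1$ is deleted, then
\[
N_i=T_{17-i}\oplus T_{i+1}=N_{16-i},\qquad 1\le i\le15.
\]
The noise is a palindrome, so it has about half the entropy of a uniform sequence. Another small constant offset would only move the center of the palindrome.

Now let $T_{10}$ be deleted as well. Then $\pi(i)=i+1$ for $i\le8$ and $\pi(i)=i+2$ for $i\ge9$, and the palindrome is destroyed. Add a second level with $L_2=8$. The noise becomes
\[
N_i=T_{17-i}\oplus T_{i+1}\quad(i\le8),\qquad N_i=T_{i-8}\oplus T_{i+2}\quad(i\ge9),
\]
and it satisfies parity checks of length four:
\[
N_1\oplus N_{10}\oplus N_5\oplus N_{14}=0,\qquad N_2\oplus N_{11}\oplus N_4\oplus N_{13}=0 .
\]
The checks depend on the edit pattern, but the encoder does not need to know them.

\subsection{Performance of the algorithm}

\begin{theorem}\label{thm:ach}
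Consider the binary case with $d\le n^{-\gamma}$, where $0<\gamma\le1$. Let $k=\lfloor1/\gamma\rfloor$. If $d_S=d_T$, one may instead let $k=\lfloor\log(1+1/\gamma)\rfloor$. The algorithm of Section~\ref{subsec:algo} achieves every rate below
\[
2^{-k}\bigl(1-h_2(q_k)\bigr)>0,\qquad\text{where } q_k:=\tfrac12\bigl(1-(1-2q)^{2^k}\bigr).
\]
\end{theorem}

The idea of the proof, which appears in Appendix~\ref{app:ach}, is that passing through a reversal twice cancels a constant offset. Each level removes the offset at one time scale, doubles the length of the parity checks, and leaves a polynomially smaller offset to the next level. After $k$ levels the remaining offset is less than one, and so it is zero.

\subsection{Comparison to other uses of the side-information}

\subsubsection{Guessing the offset}
Subtracting a shifted copy of $\widetilde\bT$, as in the time-sharing scheme of \cite{Yemini}, cancels the state only where the guessed offset is correct. When $dn\to\infty$, this is a vanishing fraction of the block.

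\subsubsection{A single reversal}
One reversal handles a constant offset at the price of a factor of two. A similar saving for all cyclic shifts at once is known from Riis's work on Valiant's shift problem \cite{Riis}. The point of Theorem~\ref{thm:ach} is the nesting, which handles an offset that changes $n^{1-\gamma}$ times.

\subsubsection{Side-information at the decoder}
Let $d$ be fixed and $q=0$. A decoder that holds $\bT$ can list the typical edit patterns and the values of the unmatched bits. A random code then achieves $1-H(\Gamma)-d_T=1-O(d\log(1/d))$. In contrast, the rate in Theorem~\ref{thm:ach} tends to zero with $\gamma$. We show next that this is unavoidable.

\section{Converse for the General Case}\label{sec:general}

\subsection{Finite alphabets}

For a given encoder, let $\overline X$ have the average of the laws of $X_1,\ldots,X_n$, and let $\overline Y$ be the output of $\overline W$ with input $\overline X$.

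\begin{theorem}\label{thm:main}
Fix a finite-alphabet channel $(P,W)$. For every $\epsilon\in(0,1)$ there is a number $b$, depending only on $(\epsilon,P,W)$ and satisfying $\log b=O(\epsilon^{-3})$, with the following property. If $\Gamma$ is $\delta$-regular, $n\ge\delta^{-b}$ and $H(\Theta)\le\delta^bn$, then every possibly randomized encoder $(M,\Theta,\bT)\mapsto\bX$ satisfies
\begin{align}
H(\bY|M,\Theta,\bG)&\ge n\bigl(H(\overline Y|\overline X)-\epsilon\bigr),\label{eq:main1}\\
I(M;\bY|\Theta,\bG)&\le n\bigl(I(\overline X;\overline Y)+\epsilon\bigr).\label{eq:main2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In outline, we define the gain of an encoder as the amount by which it lowers the output entropy below the value for $\overline W$, and we maximize a penalized version of this gain over all joint laws of inputs and side-information. The chain rule shows that the gain per symbol on a long block is essentially at most that on short blocks. We are free to choose the order of the short blocks, and we start with a periodic set $\cJ$ of density $\eta$. The inputs on $\cJ$ carry $O(\eta n)$ bits about $\bT$. Since the offset wanders, only a fraction $\eta$ of this information concerns the states that actually occur on $\cJ$. So $\cJ$ contributes $O(\eta^2n)$, which is less than its share. As a result, the gain shrinks by a factor $1-\eta^2$, up to a small additive error, each time the blocklength is raised to a fixed power. A block of length $n$ contains on the order of $\log\bigl(\log n/\log(1/\delta)\bigr)$ such scales.

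\begin{corollary}\label{cor:cap}
For every finite-alphabet channel and fixed $d_S,d_T\in[0,1)$ with $d>0$, the capacity is $C_0$. This remains true if the terminals receive a timing message with $H(\Theta)=o(n)$ and the decoder knows $\bG$. Without a timing message, every code with $|\mathcal M|$ messages satisfies
\[
(1-P_e)\log|\mathcal M|\le nC_0+O\bigl(n(\log\log n)^{-1/3}\bigr).
\]
\end{corollary}

\begin{IEEEproof}
Ignoring the side-information achieves $C_0$. An encoder that sees $\widetilde\bT$ is a randomized encoder that sees $\bT$. Since $M$ is independent of $(\Theta,\bG)$, Fano's inequality and (\ref{eq:main2}) give $(1-P_e)\log|\mathcal M|\le1+n(C_0+\epsilon)$ for every $\epsilon$ and all large $n$. The condition $n\ge\delta^{-b}$ allows $\epsilon=O((\log\log n)^{-1/3})$.
\end{IEEEproof}

\begin{corollary}\label{cor:threshold}
Let $d=d_n\in(0,1/2]$ satisfy $\log(1/d_n)/\log n\to\gamma$, and let there be no timing message. If $\gamma=0$, the capacity of every finite-alphabet channel is $C_0$. In the binary case of Section~\ref{sec:binary}, a positive rate is achievable if and only if $\gamma>0$.
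\end{corollary}

\begin{IEEEproof}
If $\gamma=0$ and $\delta=d_n/8$, then for every $b$ we have $n\ge\delta^{-b}$ for all large $n$, and the preceding proof applies. If $\gamma>0$, apply Theorem~\ref{thm:ach} with any positive exponent below $\min\{\gamma,1\}$.
\end{IEEEproof}

\begin{remark}
The encoder in Theorem~\ref{thm:main} sees $\bT$ itself. The converse therefore also covers any further corruption of $\bT$, such as bursts of edits or block moves applied on top of the memoryless edits.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} has a consequence for the compression problem of \cite{MRT12}. Let $P$ be Bernoulli$(p)$ and fix $d>0$. Applying (\ref{eq:main1}) to $Y=X\oplus S$ with a constant message gives
\[
H\bigl(\bS\oplus f(\bT)\,\big|\,\bG\bigr)\ge nh_2(p)-o(n)
\]
uniformly over all functions $f$. Thus subtracting a prediction made from the reference alone never lowers the entropy rate, although aligning the two sequences lowers it to $O(d\log(1/d))$.
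\end{remark}

\subsection{The Gaussian channel}

Let $Y_i=X_i+S_i+N_i$, with state law $\mathcal N(0,\mathsf Q)$, iid noise $N_i\sim\mathcal N(0,\mathsf N)$, and the constraint $\sum_i\eE X_i^2\le n\mathsf P$, where $0<\mathsf P,\mathsf Q,\mathsf N<\infty$. Let the encoder see $\bT$ exactly. For $d=0$ the capacity is $\frac12\log(1+\mathsf P/\mathsf N)$ \cite{Costa}.

\begin{theorem}\label{thm:gauss}
For fixed $d_S,d_T\in[0,1)$ with $d>0$, the capacity of this channel is
\[
\frac12\log\Bigl(1+\frac{\mathsf P}{\mathsf Q+\mathsf N}\Bigr),
\]
even if the terminals receive a timing message with $H(\Theta)=o(n)$ and the decoder knows $\bG$.
\end{theorem}

Appendix~\ref{app:gauss} derives this from Theorem~\ref{thm:main}, using quantizers that do not depend on the code.

\section{Concluding Remarks}

Under memoryless insertions and deletions of fixed positive probability, a copy of an iid state at the encoder does not increase the capacity of a finite-alphabet channel or of Costa's channel. Since a slightly mis-aligned copy is almost as good as a perfect one for compression, the duality between the two side-information problems fails under mis-alignment.

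Two questions remain. (1) For the binary case with $q=0$ and $d_S=d_T=n^{-\gamma}$, Theorems~\ref{thm:ach} and~\ref{thm:main} place the capacity between $\gamma/(1+\gamma)$ and $O((\log(1/\gamma))^{-1/3})$ as $\gamma\to0$. We do not know its order. (2) Timing information of rate zero is useless, while a rate above $H(\Gamma)$ suffices to convey the alignment. The tradeoff between these extremes is open.

\appendices

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

Let $\kappa=1$ for the first choice of $k$ and $\kappa=1/2$ for the second. For $\beta\in(0,\gamma)$, let $x_0=1$ and $x_{j+1}=\kappa(x_j-\beta)$. Then $x_j=1-j\beta$ if $\kappa=1$, and $x_j=(1+\beta)2^{-j}-\beta$ if $\kappa=1/2$. In both cases we can fix $\beta$ close enough to $\gamma$ that $0<x_k<\beta$. Define
\[
\omega(r):=(rn^{-\beta})^\kappa .
\]
Let $L_0=n$, and let $L_{j+1}$ be the least power of two that is at least $\omega(L_j)\log n$. Then $L_j=n^{x_j+o(1)}$ for $j\le k$. These are valid parameters for large $n$, and
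\begin{equation}\label{eq:scales}
L_1=o(n),\qquad \omega(L_j)=o(L_{j+1})\ \ (j<k),\qquad \omega(L_k)\to0 .
\end{equation}

Let $\cH_j$ be the union of the intervals of level $j$, so that $|\cH_j|=2^{-j}n-o(n)$. Regard $\pi$ as an injective map defined only on the matched positions in $[n]$. Let $\psi_j:=\pi\circ\rho_1\circ\cdots\circ\rho_j$, which is also a partial injection. The proof consists of two arguments.

(i) With probability $1-o(1)$ over $\bG$, there are sets $\cE_j\subseteq\cH_j$, $0\le j\le k$, such that:
\begin{itemize}
\item[(a)] $|\cH_j\setminus\cE_j|=o(n)$.
\item[(b)] For $x\in\cE_j$, the iterates $\psi_j^a(x)$ are defined for $a\le2^j$, and lie outside $\cH_j$ for $0<a<2^j$.
\item[(c)] The displacement $f_j(x):=\psi_j^{2^j}(x)-x$ satisfies $|f_j(x)|\le3^j\omega(L_j)$ on $\cE_j$. If $x,x'\in\cE_j$ lie in the same interval of level $j$, then $|f_j(x)-f_j(x')|\le3^j\omega(|x-x'|)$.
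\end{itemize}

(ii) Consequently, $\mathbf N$ lies with probability $1-o(1)$ in a list that is small enough to give the stated rate.
\medskip

\noindent\emph{Proof of argument (i):}
Let $f_0(i)=\pi(i)-i$ for all $i\ge0$. Its increments $\xi_i-1$ have first and second absolute moments $O(d)$, and have mean zero if $d_S=d_T$. Markov's inequality for $\kappa=1$, and Kolmogorov's maximal inequality for $\kappa=1/2$, give
\[
\pP\Bigl(\max_{1\le a\le r}|f_0(i+a)-f_0(i)|>\omega(r/2)\Bigr)=O(n^{\beta-\gamma})
\]
for all $i$ and $r$. Call $i$ quiet if $|f_0(i+a)-f_0(i)|\le\omega(a)$ for all $a\in[n]$. A union bound over the powers of two $r\le2n$ shows that each $i$ is quiet with probability $1-o(1)$, uniformly in $i$. Let $\cE_0$ be the set of quiet matched positions in $[n]$. By Markov's inequality, with probability $1-o(1)$ the position $0$ is quiet and $|\cE_0|=n-o(n)$. This gives (a)--(c) for $j=0$. The remaining steps are deterministic.

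Suppose that (a)--(c) hold for some $j<k$. We have $\psi_{j+1}=\psi_j\circ\rho_{j+1}$, and $\rho_{j+1}$ fixes every point outside $\cH_j$. Hence (b) implies
\begin{equation}\label{eq:follow}
\psi_{j+1}^a(x)=\psi_j^a(\rho_{j+1}(x))\quad\text{for }1\le a\le2^j,\quad\text{whenever }\rho_{j+1}(x)\in\cE_j .
\end{equation}
Take $x\in\cH_{j+1}$. It lies in the left half of a piece on which $\rho_{j+1}(z)=s-z$ for some constant $s$. Put $x$ in $\cE_{j+1}$ if the following three conditions hold:
\[
u:=s-x\in\cE_j;\qquad u+f_j(u)\text{ is in the right half of the piece};\qquad v:=x-f_j(u)\in\cE_j .
\]
Under the second condition, $v=\rho_{j+1}(u+f_j(u))$ lies in the same piece. The maps $x\mapsto u$ and $x\mapsto v$ are compositions of injections, so the first and third conditions each exclude at most $|\cH_j\setminus\cE_j|$ points. The second excludes at most $2\cdot3^j\omega(L_j)$ points per piece, which is $o(n)$ in total by (\ref{eq:scales}). This proves (a).

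Applying (\ref{eq:follow}) to $x$, and then to $u+f_j(u)\notin\cH_{j+1}$, proves (b) and shows that
\[
f_{j+1}(x)=f_j(v)-f_j(u).
\]
Since $u$ and $v$ lie in one piece, $|f_{j+1}(x)|\le3^j\omega(L_{j+1})$. Let $x'\in\cE_{j+1}$ be in the same piece at distance $r\ge1$ from $x$, with corresponding points $u',v'$. Then $|u-u'|=r$ and, for large $n$, $|v-v'|\le r+3^j\omega(r)\le2r$. Therefore
\[
|f_{j+1}(x)-f_{j+1}(x')|\le3^j\bigl(\omega(r)+\omega(2r)\bigr)\le3^{j+1}\omega(r),
\]
which proves (c).
\medskip

\noindent\emph{Proof of argument (ii):}
By (c) and (\ref{eq:scales}), the integer $f_k(x)$ is zero on $\cE_k$ for large $n$. By (b), each $x\in\cE_k$ then lies on a cycle of $\psi_k=\pi\circ\alpha^{-1}$ which has length $2^k$ and meets $\cH_k$ only in $x$. So there are $2^{-k}n-o(n)$ disjoint cycles of this length. For such a cycle $\mathcal C$, both $\alpha$ and $\pi$ map $\alpha^{-1}(\mathcal C)$ bijectively onto $\mathcal C$. Hence
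\begin{equation}\label{eq:checks}
\bigoplus_{i\in\alpha^{-1}(\mathcal C)}N_i=\bigoplus_{t\in\mathcal C}(\widetilde T_t\oplus T_t).
\end{equation}
Given $\bG$, these parities are iid Bernoulli$(q_k)$.

Fix $0<\epsilon<\min\{2^{-k},1/2-q_k\}$, and let $m=\lfloor(2^{-k}-\epsilon)n\rfloor$. Call a pattern typical if it has probability at least $2^{-\epsilon n}$ and yields at least $m$ cycles of length $2^k$. Since $H(\Gamma)\to0$, Markov's inequality and (i) show that $\bG$ is typical with probability $1-o(1)$.

Fix $m$ such cycles for each typical pattern. Let $\mathcal L$ consist of the vectors for which, for some typical pattern, at most $(q_k+\epsilon)m$ of the $m$ parities on the left of (\ref{eq:checks}) equal one. Then $\pP(\mathbf N\in\mathcal L)\to1$. The parities involve disjoint sets of coordinates, so
\[
|\mathcal L|\le2^{\epsilon n}\,2^{n-m}\,2^{mh_2(q_k+\epsilon)} .
\]
The error probability, averaged over the codebook, is at most $o(1)+2^{nR}|\mathcal L|2^{-n}$. Letting $\epsilon\to0$ proves the theorem.

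\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\ell(x,y):=-\log\overline W(y|x)$. Since $P$ has full support, $\ell$ is finite on every pair $(x,y)$ that can occur. Let $c\ge1$ bound these finite values and the logarithms of all alphabet sizes. Fix $\eta\le1/2$ such that $1/\eta$ is a power of two.

For a collection $\bT_\cI$ of state-valued random variables with any joint law, and a random variable $U$, define
\[
K(\bT_\cI|U):=\eE\Bigl[-\sum_{t\in\cI}\log P(T_t)\Bigr]-H(\bT_\cI|U).
\]
This is the conditional relative entropy with respect to the iid law. It is nonnegative and obeys the chain rule. Further conditioning on $U'$ increases it by $I(\bT_\cI;U'|U)$.

An \emph{instance of length $n$} consists of an integer $\tau\ge0$, an arbitrary joint law $\mu$ of $\bT=(T_1,\ldots,T_\tau)$ and $\bX=(X_1,\ldots,X_n)$, and an arbitrary law $\nu$ on the finitely many patterns $\bg$ with $\pi(n)=\tau$ and $\Gamma^n(\bg)>0$. For a fixed $\bg$, draw $(\bT,\bX)\sim\mu$, generate $\bS$ and $\bY$ as in Section~\ref{sec:setup}, and define
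\[
\phi(\mu,\bg):=\eE\sum_{i=1}^n\ell(X_i,Y_i)-(1+\eta)H(\bY)-K(\bT).
\]
Write $D_\nu:=D(\nu\|\Gamma^n)$. Let $\Delta(n)$ be the least nonnegative number such that every instance of length $n$ satisfies
\begin{equation}\label{eq:Delta}
\eE_{\bG\sim\nu}\,\phi(\mu,\bG)\le n\Delta(n)+\sqrt n\,D_\nu .
\end{equation}
Clearly $\Delta(n)\le c$.

There are five arguments: (i) an instance splits into shorter instances; (ii) the contribution of a subset of the blocks is controlled by an overlap term; (iii) the overlap is small for a periodic subset; (iv) hence $\Delta(L)=O(\eta)$ for a suitable $L$; and (v) in an actual code, $X_i$ and $S_i$ are nearly independent on average.

We will use the following standard estimates (see, e.g., \cite{Lindvall}). If the $G_i$ are iid with a $\delta$-regular law, then for $i\ge1$,
\begin{equation}\label{eq:walk}
\max_t\pP(\pi(i-1)=t)\le(\delta i)^{-1/2},\qquad
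\mathrm{TV}\bigl(\pi(i),\pi(i-1)\bigr)\le\delta^{-3/2}i^{-1/2}.
\end{equation}
To see this, write each step as a mixture which, with probability $2\delta$, is a constant plus a fair bit. Condition on which of the first $i-1$ steps are of this kind, say $F$ of them, and on the values of the others. Then $\pi(i-1)$ is a shifted Binomial$(F,1/2)$ variable. Its largest mass is at most $(F+1)^{-1/2}$, and by unimodality this mass equals its distance in total variation from its shift by one. Since $\eE(F+1)^{-1}\le1/(2\delta i)$, both quantities average to at most $(\delta i)^{-1/2}$. Finally, a shift by the independent amount $\xi_i$ costs at most $\eE\xi_i\le1/\delta$ unit shifts.
\medskip

\noindent\emph{Proof of argument (i):}
Let $n=mL$ with $L\ge1/\delta$, and cut $[n]$ into $m$ blocks of length $L$. Let $\bV$ list the increments of $\pi$ over the blocks. It cuts $\bT$ into $m$ consecutive parts, one for each block. Number the blocks $1,\ldots,m$ in an \emph{arbitrary} fixed order, and let $\bT^j,\bX^j,\bY^j,\bg^j,V_j$ refer to block $j$.

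For a fixed pattern $\bg$, let $U_j:=(\bY^{<j},\bT^{>j})$ and
\begin{align*}
\phi_j(\bg)&:=\eE\sum_{i\in\text{block }j}\ell(X_i,Y_i)-(1+\eta)H(\bY^j|U_j)-K(\bT^j|U_j),\\
\Lambda(\bg)&:=\sum_{j=1}^mI(\bY^j;\bT^{>j}|\bY^{<j})\ \ge0 .
\end{align*}
The sum $H(\bY^j|U_j)+K(\bT^j|U_j)$ is the increment, from $j-1$ to $j$, of $H(\bY^{\le j}|\bT^{>j})-K(\bT^{>j})$. Hence, for every $r\le m$,
\begin{equation}\label{eq:tele}
\sum_{j\le r}\bigl[H(\bY^j|U_j)+K(\bT^j|U_j)\bigr]=H(\bY^{\le r}|\bT^{>r})+K(\bT^{\le r}|\bT^{>r}).
\end{equation}
This is the telescoping identity behind the converses in \cite{CK,GP}. Using it with $r=m$, together with $\sum_jH(\bY^j|U_j)=H(\bY)-\Lambda(\bg)$, we obtain
\begin{equation}\label{eq:split}
\phi(\mu,\bg)=\sum_{j=1}^m\phi_j(\bg)-\eta\Lambda(\bg).
\end{equation}
The term $-\eta\Lambda$ is the reason for the weight $1+\eta$ in $\phi$.

Now let $\bG\sim\nu$, and fix the values of $\bV$ and $\bG^{<j}$. They determine the joint law of $(\bT^j,\bX^j,U_j)$. Let $\mu_u$ be the law of $(\bT^j,\bX^j)$ given $U_j=u$. The fresh symbols and the channel noise in block $j$ are independent of $(\bT^j,\bX^j,U_j)$, so $\phi_j(\bg)$ is the average over $u$ of $\phi(\mu_u,\bg^j)$. Moreover, $\mu_u$ and the conditional law of $\bG^j$ form an instance of length $L$. By (\ref{eq:Delta}),
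\begin{equation}\label{eq:block}
\eE_\nu\phi_j(\bG)\le L\Delta(L)+\sqrt L\,D_j,\qquad D_j:=\eE D\bigl(\nu_{\bG^j|\bV,\bG^{<j}}\big\|\Gamma^L\bigr)\ge0 .
\end{equation}
Since $\bV$ is a function of $\bG$, the chain rule gives $\sum_jD_j=D_\nu+H(\bV)$.

To bound $H(\bV)$, code each $V_j$ with the distribution $1/((v+1)(v+2))$ on $v\ge0$. This gives $H(\bV)\le m+2\eE_\nu\log\prod_j(1+V_j)$. By the variational formula for relative entropy, the last expectation is at most $D_\nu+m\log(1+L/\delta)$. Therefore, for any law $\nu$ on patterns,
\begin{equation}\label{eq:HV}
H(\bV)\le2D_\nu+\frac{n\,e(L)}{\sqrt L},\qquad e(L):=\frac{1+2\log(1+L^2)}{\sqrt L}.
\end{equation}
It follows that
\begin{equation}\label{eq:sumD}
\sqrt L\sum_jD_j\le3\sqrt L\,D_\nu+n\,e(L).
\end{equation}
Dropping $\Lambda$ from (\ref{eq:split}), we also get
\begin{equation}\label{eq:tensor}
\eE_\nu\phi(\mu,\bG)\le n\bigl(\Delta(L)+e(L)\bigr)+3\sqrt L\,D_\nu .
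\end{equation}
\smallskip

\noindent\emph{Proof of argument (ii):}
Let $\cJ\subseteq[n]$ be the union of the blocks numbered $1,\ldots,r$. Define
\[
w_t:=I(T_t;\bX_\cJ|T_1,\ldots,T_{t-1})\quad(1\le t\le\tau),
\]
and let $w_t:=0$ for all other $t$. These weights depend on $\mu$ and $\cJ$, but not on the pattern. They satisfy $0\le w_t\le c$ and $\sum_tw_t\le c|\cJ|$. We claim that for every $\bg$,
\begin{equation}\label{eq:first}
\sum_{j\le r}\phi_j(\bg)\le\Lambda(\bg)+\Omega(\bg),\qquad\text{where }\Omega(\bg):=\sum_{i\in\cJ}B_iw_{\pi(i)} .
\end{equation}

By the chain rule, $I(\bY_\cJ;\bT^{>r})\le\Lambda(\bg)$. Thus $H(\bY_\cJ|\bT^{>r})\ge H(\bY_\cJ|\bX_\cJ)-\Lambda(\bg)$. Dropping the terms $-\eta H(\bY^j|U_j)$ and using (\ref{eq:tele}), we get
\[
\sum_{j\le r}\phi_j(\bg)\le\Lambda(\bg)+\Bigl[\eE\sum_{i\in\cJ}\ell(X_i,Y_i)-H(\bY_\cJ|\bX_\cJ)\Bigr]-K(\bT^{\le r}|\bT^{>r}).
\]
The bracket is the conditional relative entropy, given $\bX_\cJ$, between the law of $\bY_\cJ$ and $\prod_{i\in\cJ}\overline W(\cdot|X_i)$. Let $\cI:=\{\pi(i):i\in\cJ,\ B_i=1\}$. Distinct matched positions read distinct symbols of $\bT$. So if $\bT_\cI$ were iid $P$ given $\bX_\cJ$, the output would have exactly this product law. By the data processing inequality, the bracket is at most $K(\bT_\cI|\bX_\cJ)$.

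Let $a_t:=K(T_t|T_1,\ldots,T_{t-1})\ge0$. Expand by the chain rule in increasing order of $t$, and recall that conditioning increases $K$. Since $\bT_\cI$ is part of $\bT^{\le r}$,
\[
K(\bT_\cI|\bX_\cJ)\le\sum_{t\in\cI}(a_t+w_t),\qquad K(\bT^{\le r}|\bT^{>r})\ge\sum_{t\in\cI}a_t .
\]
Subtracting proves (\ref{eq:first}).
\medskip

\noindent\emph{Proof of argument (iii):}
Let $L\ge\max\{1/\delta,1/\eta\}$ be a power of two, and let $n=L^{20}$. Let $\cJ$ consist of the first $L$ positions out of every $L/\eta$. Number these blocks first, so that $r=\eta m$. We claim that
\begin{equation}\label{eq:overlap}
\eE_\nu\Omega(\bG)\le n\bigl(c\eta^2+3c/L\bigr)+cL^9D_\nu .
\end{equation}

Let $z_i:=\mathbf 1\{i\in\cJ\}-\eta$. Then
\[
\Omega=\eta\sum_{i=1}^nB_iw_{\pi(i)}+\sum_{i=1}^nz_iB_iw_{\pi(i)} .
\]
The first term is at most $\eta\sum_tw_t\le c\eta^2n$, because $\pi$ is injective on the matched positions. For the second term, cut $[n]$ into consecutive segments of length $L^8$, which is a multiple of $L/\eta$. Let $\Xi$ be the contribution of one segment, so that $|\Xi|\le cL^8$. Condition on the pattern before this segment in time.

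Suppose first that the pattern inside the segment is iid $\Gamma$. Let $u_i$ be the mean of $B\,w_\pi$ at the $i$-th position of the segment. It is the mean of one fixed $[0,c]$-valued function of the sum of $i-1$ steps. By (\ref{eq:walk}), $|u_{i+1}-u_i|\le c\delta^{-3/2}i^{-1/2}$. The partial sums of the $z_i$ lie in $[0,L]$ and vanish at the ends of the segment. Summation by parts gives
\[
|\eE\,\Xi|\le L\sum_{i<L^8}|u_{i+1}-u_i|\le2c\delta^{-3/2}L^5\le2cL^7 .
\]

Now let $D'$ be the relative entropy of the true conditional law of the segment's pattern with respect to the iid law. By Pinsker's inequality, passing to the true law changes $\eE\,\Xi$ by at most $2cL^8\sqrt{D'}\le cL^7+cL^9D'$. There are $n/L^8$ segments, and the means of their $D'$ add up to $D_\nu$. This proves (\ref{eq:overlap}).
\medskip

\noindent\emph{Proof of argument (iv):}
Keep the choices made in (iii). Use (\ref{eq:first}) as a lower bound on $\Lambda$ in (\ref{eq:split}):
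\[
\phi(\mu,\bg)\le(1-\eta)\sum_{j\le r}\phi_j(\bg)+\sum_{j>r}\phi_j(\bg)+\eta\,\Omega(\bg).
\]
Taking expectations and applying (\ref{eq:block}), (\ref{eq:sumD}) and (\ref{eq:overlap}) gives
\[
\eE_\nu\phi(\mu,\bG)\le n\bigl[(1-\eta^2)\Delta(L)+c\eta^3+e(L)+3c/L\bigr]+\bigl(3\sqrt L+cL^9\bigr)D_\nu .
\]
Let $L_0$ be the least power of two that is at least $\max\{1/\delta,(4c/\eta)^{12}\}$. For $L\ge L_0$ we have $e(L)\le L^{-1/4}\le\eta^3/64$, and hence $e(L)+3c/L\le c\eta^3$. Also $3\sqrt L+cL^9\le L^{10}=\sqrt n$. The instance was arbitrary, so every power of two $L\ge L_0$ satisfies
\begin{equation}\label{eq:rec}
\Delta(L^{20})\le(1-\eta^2)\Delta(L)+2c\eta^3 .
\end{equation}
Iterate (\ref{eq:rec}) $k:=\eta^{-2}\log(1/\eta)$ times, starting from $L_0$. From now on, let $L:=L_0^{20^k}$. Then
\begin{equation}\label{eq:small}
\Delta(L)\le c(1-\eta^2)^k+2c\eta\le3c\eta .
\end{equation}
Set $b:=2\cdot20^k\bigl(1+12\log(4c/\eta)\bigr)$. Since $\delta\le1/2$, we have $\delta^{-b}\ge L^2$. The hypotheses of the theorem therefore give $n\ge L^2$ and $H(\Theta)\le n/L^2$, where $n$ is again the blocklength of the code.
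\medskip

\noindent\emph{Proof of argument (v):}
We claim that for the given encoder and all $x,s$,
\begin{equation}\label{eq:indep}
\Bigl|\frac1n\sum_{i=1}^n\eE\bigl[\mathbf 1\{X_i=x\}\bigl(\mathbf 1\{S_i=s\}-P(s)\bigr)\bigr]\Bigr|\le4\eta .
\end{equation}
Let $n':=L\lfloor n/L\rfloor$. The terms with $i>n'$ contribute at most $L/n\le\eta$. Cut $[n']$ into blocks of length $L$. For one block, condition on $M,\Theta,\bT,\bX$ and the pattern before the block. The conditional law of the block's pattern depends only on $\Theta$ and the earlier pattern. Let $D'$ be its relative entropy with respect to $\Gamma^L$. Over all blocks, the means of $D'$ add up to at most $H(\Theta)$. Replacing this law by $\Gamma^L$ changes the block's sum by at most $2L\sqrt{D'}\le L(\eta+D'/\eta)$ in expectation. The total effect on (\ref{eq:indep}) is at most $\eta+1/(L\eta)\le2\eta$.

After the replacement, the conditional mean of the $i$-th term of the block is at most
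\[
\Bigl|\sum_tp_t\bigl(\mathbf 1\{T_{t_0+t}=s\}-P(s)\bigr)\Bigr|
\]
in absolute value. Here $t_0$ is the value of $\pi$ just before the block, and $p_t:=\pP(B_i=1,\pi(i)=t)\le(\delta i)^{-1/2}$ by (\ref{eq:walk}). Since $\bT$ is iid and independent of $t_0$, this expression has mean at most $(\sum_tp_t^2)^{1/2}\le(\delta i)^{-1/4}$. The average of this bound over $i\le L$ is at most $2(\delta L)^{-1/4}\le\eta$. This proves (\ref{eq:indep}).
\medskip

\noindent\emph{Completion of the proof:}
Consider the first $n'$ channel uses, and condition on $M$, $\Theta$ and $\tau:=\pi(n')$. Given these, $(T_1,\ldots,T_\tau)$ and the inputs are jointly independent of the pattern, and $(T_1,\ldots,T_\tau)$ is iid $P$. We thus have an instance with $K(\bT)=0$. The mean of its $D_\nu$ is at most $H(\Theta)+H(\tau)$. Applying (\ref{eq:HV}) to the law $\Gamma^{n'}$ gives $H(\tau)\le n\,e(L)/\sqrt L$. By (\ref{eq:tensor}) and (\ref{eq:small}),
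\[
\eE\sum_{i\le n'}\ell(X_i,Y_i)-(1+\eta)H(Y_1,\ldots,Y_{n'}|M,\Theta,\bG)\le n\bigl(3c\eta+4e(L)+3L^{-3/2}\bigr)\le4c\eta n .
\]
We used here that, given $M$, $\Theta$ and $G_1,\ldots,G_{n'}$, these outputs are independent of the rest of the pattern. The entropy above is at most $cn$, and the omitted terms $\ell(X_i,Y_i)$ add up to at most $cL\le c\eta n$. Hence
\[
H(\bY|M,\Theta,\bG)\ge\eE\sum_{i=1}^n\ell(X_i,Y_i)-6c\eta n .
\]

By (\ref{eq:indep}), the average law of $(X_i,Y_i)$ is within $O(\eta)$ of the law of $(\overline X,\overline Y)$ in total variation, with a constant that depends only on the channel. Therefore
\[
H(\bY|M,\Theta,\bG)\ge n\bigl(H(\overline Y|\overline X)-O(\eta)\bigr).
\]
By subadditivity, concavity and continuity of entropy,
\[
H(\bY|\Theta,\bG)\le n\bigl(H(\overline Y)+O(\eta\log(1/\eta))\bigr).
\]
Taking $\eta$ to be a sufficiently small number of order $\epsilon/\log(2/\epsilon)$ yields (\ref{eq:main1}) and (\ref{eq:main2}). Finally, $\log b=O(\eta^{-2}\log(1/\eta))=O(\epsilon^{-3})$.

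\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

The stated rate is achieved by ignoring $\bT$. For the converse, fix $\epsilon\in(0,1)$. We use three arguments: (i) quantizing the output loses at most $\epsilon n$ bits; (ii) so does quantizing the input and the state; and (iii) Theorem~\ref{thm:main} bounds the resulting finite channel.
\medskip

\noindent\emph{Proof of argument (i):}
Let $U_i:=X_i+S_i$, so that $\frac1n\sum_i\eE U_i^2\le2(\mathsf P+\mathsf Q)$. Let $\chi_j$ be the quantizer whose cells are the dyadic intervals of length $2^{-j}$ in $[-j,j)$ and the two remaining half-lines. Let $\lambda$ be the law with density $e^{-|y|}/2$, let $\mathcal N_u:=\mathcal N(u,\mathsf N)$, and define
\[
r_j(u):=D(\mathcal N_u\|\lambda)-D\bigl(\mathcal N_u\circ\chi_j^{-1}\big\|\lambda\circ\chi_j^{-1}\bigr).
\]
These functions are continuous, and $0\le r_j(u)\le C(1+|u|)$ for a constant $C$ that depends only on $\mathsf N$. The partitions are nested and generate the Borel sets, so $r_j(u)$ decreases to zero for each $u$. By Dini's theorem, the convergence is uniform on compact sets. Together with the second moment bound, this gives a $j$, independent of $n$ and of the code, such that $\frac1n\sum_i\eE r_j(U_i)\le\epsilon$.

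Let $Y_i':=\chi_j(Y_i)$. Comparing the law of $\bY$ given $(\mathbf U,\bY')$ with $\prod_i\lambda(\cdot|Y_i')$ gives
\[
I(M;\bY|\bY',\Theta,\bG)\le I(\mathbf U;\bY|\bY')\le\sum_i\eE r_j(U_i)\le\epsilon n .
\]
\smallskip

\noindent\emph{Proof of argument (ii):}
For a positive integer $a$, let $\langle x\rangle_a$ be $x$ clipped to $[-a,a]$ and rounded toward zero to a multiple of $1/a$. Define
\[
\widehat Y_i:=\chi_j\bigl(\langle X_i\rangle_a+\langle S_i\rangle_a+N_i\bigr).
\]
The average probability of clipping is at most $(\mathsf P+\mathsf Q)/a^2$. Without clipping, the argument of $\chi_j$ moves by at most $2/a$. The noise $N_i$ is independent of $(X_i,S_i)$ and has a bounded density, and $\chi_j$ has finitely many cells. Hence $\frac1n\sum_i\pP(\widehat Y_i\ne Y_i')\to0$ as $a\to\infty$, uniformly over all codes. By Fano's inequality, $H(\bY'|\widehat\bY)\le\epsilon n$ for large $a$. Combined with (i), this gives
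\[
I(M;\bY|\Theta,\bG)\le I(M;\widehat\bY|\Theta,\bG)+2\epsilon n .
\]
\smallskip

\noindent\emph{Proof of argument (iii):}
Mutual information is lower semicontinuous under weak convergence. We may therefore fix $a$ so large that, in addition,
\[
I\bigl(\langle S_1\rangle_a;\langle S_1\rangle_a+N_1\bigr)\ge\tfrac12\log(1+\mathsf Q/\mathsf N)-\epsilon .
\]
The sequence $\widehat\bY$ is the output of a fixed finite-alphabet channel with input $\langle X_i\rangle_a$ and state $\langle S_i\rangle_a$. This state is obtained from $\langle\bT\rangle_a$ through the pattern $\bG$. The input is a randomized function of $(M,\Theta,\langle\bT\rangle_a)$, since the encoder can draw $\bT$ from its conditional law given $\langle\bT\rangle_a$. So (\ref{eq:main2}) applies for all large $n$.

Quantization does not increase the powers. By data processing and the Gaussian maximum entropy bound,
\[
I(\overline X;\overline Y)\le\frac12\log\frac{\mathsf P+\mathsf Q+\mathsf N}{\mathsf N}-I\bigl(\langle S_1\rangle_a;\langle S_1\rangle_a+N_1\bigr)\le\frac12\log\Bigl(1+\frac{\mathsf P}{\mathsf Q+\mathsf N}\Bigr)+\epsilon .
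\]
Thus $I(M;\bY|\Theta,\bG)/n$ exceeds the stated rate by at most $4\epsilon$. Fano's inequality completes the proof.

\end{document}
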